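\documentclass{scrartcl}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\err}{\mathrm{err}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\allowdisplaybreaks
\begin{document}

\begin{center}
{\LARGE\bfseries
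The optimal polynomial-time rate of convergence in the max-pooling model
for image classification\par}
\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}
\vspace{0.3cm}

\noindent
\textbf{Abstract}\\
Suppose that the a posteriori probability of an image is the maximum of a
$(p,C)$--smooth function over all its $\kappa\times\kappa$ subparts. With
unlimited computing time it can be estimated with $L_2$ error
$n^{-2p/(2p+\kappa^2)}$. Under a standard assumption on local pseudorandom
generators it is shown that, as the image grows, the best exponent achievable
in polynomial time tends to exactly half of this value. The same limit
$p/(2p+\kappa^2)$ is obtained for the excess misclassification risk under a
margin condition with any finite exponent, so fast rates are out of reach.
The matching upper bound is unconditional. It is attained by an
over-parametrized convolutional neural network of polynomial size which is
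trained by one pass of stochastic gradient descent.

\section{Introduction}
\label{se1}

\subsection{Scope of this paper}
An image shows an object if at least one of its subparts does. The
statistical theory of convolutional neural networks (CNNs) expresses this by
max-pooling models, in which the a posteriori probability is a maximum over
subparts. Kohler, Krzy\.zak and Walter (2022) proved that least squares CNN
estimates converge in such models at rates which do not depend on the
dimension of the image. No efficient way of computing these estimates is
known. In order to treat estimates learned by gradient descent, Kohler,
Krzy\.zak and Walter (2024) replaced the maximum in the model by an average,
and obtained an $L_2$ error of order $n^{-1/(1+\kappa^2)+\epsilon}$ for
subparts of $\kappa^2$ pixels and smoothness $p\in[1/2,1]$.

This raises the question whether the change of the model was a matter of
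convenience, or whether the maximum puts a limit on what gradient descent can
achieve. We show that there is such a limit, that it applies to all
polynomial-time algorithms, and that stochastic gradient descent reaches it.

\subsection{Image classification}
Let $d_1,d_2,\kappa\in\N$ with $\kappa\le\min\{d_1,d_2\}$. Throughout we write
\[
d=\kappa^2 .
\]
An image is a matrix $\bx\in[0,1]^{d_1\times d_2}$. By $\cZ(\bx)$ we denote the
family of its $(d_1-\kappa+1)(d_2-\kappa+1)$ contiguous $\kappa\times\kappa$
submatrices. These \emph{subparts} are regarded as vectors in $[0,1]^d$ whose
first component is the upper left pixel.

The data $\D_n=\{(\bX_1,Y_1),\dots,(\bX_n,Y_n)\}$ consist of independent
copies of a random image $\bX$ with label $Y\in\{0,1\}$. Let
$\eta(\bx)=\PROB\{Y=1|\bX=\bx\}$ and let $f^*=1_{\{\eta>1/2\}}$ be the Bayes
classifier. A classifier $f_n$ is judged by its excess risk
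\begin{equation}
\label{eq:excess}
\cE(f_n)=\PROB\{f_n(\bX)\ne Y\}-\PROB\{f^*(\bX)\ne Y\}
=\EXP\left\{|2\eta(\bX)-1|\cdot1_{\{f_n(\bX)\ne f^*(\bX)\}}\right\},
\end{equation}
and an estimate $\eta_n$ of $\eta$ by its expected $L_2$ error
\[
\cL(\eta_n)=\EXP\int|\eta_n(\bx)-\eta(\bx)|^2\,\PROB_{\bX}(d\bx).
\]

\begin{definition}
\normalfont
Let $p,C>0$.

\noindent
\textbf{a)} The distribution of $(\bX,Y)$ belongs to the
\textbf{max-pooling model} $\cP$ if
\begin{equation}
\label{eq:model}
\eta(\bx)=\max_{\bz\in\cZ(\bx)}f(\bz)
\end{equation}
for a $(p,C)$--smooth $f:\R^d\to\R$ with $f([0,1]^d)\subseteq[0,1]$. The
distribution of $\bX$ is arbitrary.

\noindent
\textbf{b)} For $\alpha\ge0$ and $C_0\ge1$, the class $\cP_{\alpha,C_0}$
consists of the distributions in $\cP$ which satisfy the
\textbf{margin condition}
$\PROB\{|\eta(\bX)-1/2|\le t\}\le C_0\cdot t^\alpha$ for all $t>0$.
\end{definition}

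Part a) is taken from Kohler, Krzy\.zak and Walter (2022). For $\kappa=2$ it
corresponds to their hierarchical max-pooling model of level one. Note that
$\cP_{0,C_0}=\cP$. The average-pooling model has the arithmetic mean in place
of the maximum in \eqref{eq:model}.

\subsection{Convolutional neural networks}
\label{se1cnn}
Our building block is a small CNN. It has one convolutional layer with $k_1$
channels and filters of size $\kappa\times\kappa$, a linear combination of the
channels, and a global max-pooling layer. With $\sigma(t)=1/(1+e^{-t})$ put
\[
g_\vartheta(\bz)=\sum_{i=1}^{k_1}w_i\cdot\sigma(\mathbf{a}_i^T\bz+b_i)
\qquad(\bz\in[0,1]^d),
\]
where $\vartheta=(w_i,\mathbf{a}_i,b_i)_{i\le k_1}\in\R^D$ and $D=k_1(d+2)$.
The output of the block, truncated from above at a height $J_n$, is
\[
h_\vartheta(\bx)=\min\Big\{J_n,\ \max_{\bz\in\cZ(\bx)}g_\vartheta(\bz)\Big\}.
\]

\subsection{Efficient estimates}
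For a fixed image size we call a sequence of classifiers or regression
estimates \emph{efficient} if its value at $\bx$ is computed by a (possibly
randomized) Boolean circuit of size polynomial in $n$. The circuit reads the
labels and polynomially many leading binary digits of the pixels of
$\bX_1,\dots,\bX_n$ and $\bx$. This covers every polynomial-time algorithm, in
particular polynomially many steps of any gradient method on any network of
polynomial size.

Our lower bound rests on the generator of Goldreich (2000). Let $[m]_k$ be the
set of $k$--tuples of distinct elements of $[m]=\{1,\dots,m\}$, and let
$Q:\{0,1\}^k\to\{0,1\}$. A \emph{planted sample} of length $N$ is
$(S_i,Q(\bs_{S_i}))_{i\le N}$, where the key $\bs\in\{0,1\}^m$ and the tuples
$S_i\in[m]_k$ are independent and uniformly distributed. In a
\emph{null sample} the bits $Q(\bs_{S_i})$ are replaced by independent fair
bits. The \emph{advantage} of a circuit is the absolute difference of its
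acceptance probabilities on the two kinds of input.

\medskip
\noindent
\textbf{Assumption (G).} \emph{For every $\gamma\in\N$ there are $k$ and
$Q:\{0,1\}^k\to\{0,1\}$ such that, for every $c>0$ and all sufficiently large
$m$, no circuit of size $m^c$ distinguishes planted from null samples of
length $m^\gamma$ with advantage greater than $1/3$.}
\medskip

This is the main assumption of Daniely and Vardi (2021), stated for circuits.
Applebaum (2013) derives it from the one-wayness of random local functions, and
Applebaum and Lovett (2016) propose explicit predicates $Q$.

\subsection{Main results}
The following table lists the exponents $e$ of the rates $n^{-e}$ in the
max-pooling model.
\begin{center}
\renewcommand{\arraystretch}{2}
\begin{tabular}{l|cc}
 & $L_2$ error & excess risk, margin exponent $\alpha$\\ \hline
unlimited time & $\dfrac{2p}{2p+\kappa^2}$
 & $\dfrac{(1+\alpha)p}{(2+\alpha)p+\kappa^2}$\\
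polynomial time, large images & $\dfrac{p}{2p+\kappa^2}$
 & $\dfrac{p}{2p+\kappa^2}$
\end{tabular}
\end{center}
The first row follows from known results (see Remark 1), and the second row is
proved here. Theorem \ref{th1} states under (G) that for each $\epsilon>0$
there is a \emph{fixed} image size from which on no efficient estimate improves
an entry of the second row by more than $\epsilon$. This holds for all $p$,
$\kappa$ and $\alpha$, even for $\kappa=1$, where the only unknown in the model
is a smooth function of one variable. Theorem \ref{th2} states that a CNN of
polynomial size learned by stochastic gradient descent attains both entries
for every image size.

The exponent in the lower bound has the following origin. We store a short
secret key in $f$ at a coarse scale, and this key determines the Bayes
classifier. Images of Bayes class $0$ are rare, with probability of order
$\theta$. Since $\theta\gg n^{-1/2}$, simple averages of the labels would
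nevertheless reveal the key. We cancel their signal by a second perturbation of
$f$, of height about $\theta$, which lives on so fine a scale that it cannot be
read off from $n$ labels. Smoothness permits this up to
$\theta\approx n^{-p/(2p+d)}$. Thus the unavoidable small error in estimating
the fine structure of $f$ turns into a large error on a set of probability of
order $\theta$.

\subsection{Discussion of related results}
Rates for empirical risk minimizers in max-pooling models were derived by
Kohler, Krzy\.zak and Walter (2022) for the squared loss and by Kohler and
Langer (2025) for the cross-entropy loss. Kohler, Krzy\.zak and S\"anger (2024)
analyze stochastic gradient descent in the hierarchical max-pooling model and
obtain an excess risk of order $n^{-\min\{p/(4p+8),1/8\}}$ up to logarithms.
Their proof needs randomly initialized subnetworks which approximate the whole
target by themselves, and hence a superpolynomial number of subnetworks. For
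level one, Theorem \ref{th2} gives the exponent $p/(2p+4)$ with a polynomial
number. We do not exploit hierarchical structure inside a subpart. Gradient
descent with a maximum was also studied by Brutzkus and Globerson (2021) and by
Kim and Lee (2023), under assumptions on the distribution of the input. For
smooth regression without pooling, gradient descent attains the minimax
exponent (Kohler (2026)), so there is no gap in that setting.

The closest lower bounds concern halfspaces in growing dimension. Diakonikolas
et al.\ (2023) show that under random label noise, statistical query algorithms
and low-degree tests need a sample size which is quadratic instead of linear in
the inverse accuracy. That a varying noise level can conceal a rare class is
the idea behind the hardness results for Massart noise, see Chen et al.\ (2020)
and Diakonikolas et al.\ (2022). There the noise level may be an arbitrary
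function of the input. Here it has to be a maximum of one smooth function over
a bounded number of subparts, and this restriction determines the exponent.
Daniely and Vardi (2021) use local generators to prove that various classes are
not efficiently learnable at all, whereas our model is efficiently learnable
and the issue is its rate.

The upper bound uses several known ideas. The parallel subnetworks with nearly
stationary inner weights are as in Kohler, Krzy\.zak and Walter (2024).
Multiplicative updates for disjunctions, and their analysis through the total
weight and the logarithms of the relevant weights, are due to Littlestone
(1988). Amid and Warmuth (2020) realize such updates by gradient descent on
squared weights. Our output layer applies a noisy-or unit (cf.\ Maron and
Lozano-P\'erez (1998)) at each of many thresholds, and our loss is a mixture of
cost-weighted classification losses (cf.\ Schervish (1989)). Finally, a
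discretized max-pooling model is a probabilistic decision list with decreasing
probabilities. Kearns and Schapire (1994) learn such lists in polynomial time,
without aiming at the optimal sample size.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum
norm, $t_+=\max\{t,0\}$, and $\oplus$ for addition modulo $2$. For a vector $v$
and a tuple $I$ of indices, $v_I$ is the tuple of the corresponding components.
The complement of a binary word $\omega$ is $\bar\omega$. Let $p=q+s$ with
$q\in\N_0$ and $0<s\le1$. Then $f:\R^d\to\R$ is $(p,C)$--smooth if all its
partial derivatives $\partial f$ of order $q$ exist and satisfy
$|\partial f(\bz)-\partial f(\bz')|\le C\|\bz-\bz'\|^s$. The positive constants
$c_1,c_2,\dots$ never depend on $n$, $d_1$ or $d_2$.

\subsection{Outline}
Section \ref{se2} defines the network estimate, Section \ref{se3} states the
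lower and the upper bound, and Section \ref{se4} proves them.

\section{Definition of the estimate}
\label{se2}
We run $K_n$ of the blocks from Subsection \ref{se1cnn} in parallel, compare
their outputs with the thresholds $j=1,\dots,2J_n$, and combine the results
with outer weights which are shared between the thresholds:
\begin{equation}
\label{eq:net}
W_j(\bx)=K_n\sum_{k=1}^{K_n}v_k^2\cdot\sigma\big(h_{\vartheta_k}(\bx)-j\big),
\qquad
f_{\bw}(\bx)=\frac1{J_n}\sum_{j=1}^{2J_n}\big(1-e^{-W_j(\bx)}\big).
\end{equation}
Here $\bw=(v_k,\vartheta_k)_{k\le K_n}$. The loss on an observation $(\bx,y)$ is
\[
F(\bw;\bx,y)=\frac1{J_n}\sum_{j=1}^{2J_n}
\Big(\frac{j-1/2}{J_n}-y\Big)\cdot\big(1-e^{-W_j(\bx)}\big).
\]
This is a penalized squared loss. Indeed, if $E$ is standard exponential and
$Z=|\{j:W_j(\bx)>E\}|/J_n$, then $\EXP Z=f_{\bw}(\bx)$ and
$y^2+2F(\bw;\bx,y)=|y-f_{\bw}(\bx)|^2+\mathrm{Var}(Z)$.

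Initially $v_k^{(0)}=1/K_n$, and the components of all $\vartheta_k^{(0)}$ are
independent and uniformly distributed on $[-n^\tau,n^\tau]$. All weights are
then updated with one constant stepsize:
\[
\bw^{(t+1)}=\bw^{(t)}-\lambda_n\cdot\nabla_{\bw}F(\bw^{(t)};\bX_{t+1},Y_{t+1})
\qquad(t=0,\dots,n-1).
\]
A maximum or minimum is differentiated along the first argument which attains
it. We stop at an independent time $\hat t$ which is uniformly distributed on
$\{0,\dots,n-1\}$ and set
\[
\hat\eta_n=f_{\bw^{(\hat t)}},\qquad \hat f_n=1_{\{\hat\eta_n\ge1/2\}}.
\]

\section{Main results}
\label{se3}

\begin{theorem}
\label{th1}
Assume (G). Let $p,C>0$, $\kappa\in\N$ and $\alpha\ge0$. There is a constant
$C_0=C_0(p,C,\kappa,\alpha)$, and for every $\epsilon>0$ there is an
$N_0\in\N$, such that the following holds for all fixed $d_1,d_2\ge\kappa$ with
$d_1d_2\ge N_0$. Every efficient sequence of classifiers $f_n$ and every
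efficient sequence of regression estimates $\eta_n$ satisfy, for all
sufficiently large $n$,
\[
\sup_{\cP_{\alpha,C_0}}\cE(f_n)\ge n^{-\frac{p}{2p+\kappa^2}-\epsilon}
\qquad\mbox{and}\qquad
\sup_{\cP_{\alpha,C_0}}\cL(\eta_n)\ge n^{-\frac{p}{2p+\kappa^2}-\epsilon}.
\]
\end{theorem}

\begin{theorem}
\label{th2}
Let $p,C>0$ and $\kappa\le\min\{d_1,d_2\}$. Set $r=2\lceil p/2\rceil$,
\[
k_1=(r+1)\binom{d+r}{r},\qquad \tau=2r+2,\qquad K_n=n^{(2\tau+1)D+1},
\]
\[
J_n=\big\lceil n^{p/(2p+d)}\big\rceil\qquad\mbox{and}\qquad
\lambda_n=\frac1{160\cdot K_n},
\]
and define $\hat\eta_n$ and $\hat f_n$ as in Section \ref{se2}. Then for all
distributions in $\cP$ and all $n\ge2$
\[
\max\{\cE(\hat f_n),\cL(\hat\eta_n)\}
\le2\cdot\EXP\int|\hat\eta_n(\bx)-\eta(\bx)|\,\PROB_{\bX}(d\bx)
\le c_1\cdot(\log n)^3\cdot n^{-\frac{p}{2p+\kappa^2}},
\]
where $c_1$ depends only on $p$, $C$ and $\kappa$. The same holds for an
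implementation with finite precision which is efficient.
\end{theorem}

Together the theorems identify the polynomial-time exponent.

\begin{corollary}
Assume (G) and choose $C_0$ as in Theorem \ref{th1}. For either of the criteria
$\cE$ and $\cL$, let $e(d_1,d_2)$ be the supremum of all $e$ such that some
efficient estimate has error $O(n^{-e})$ uniformly on $\cP_{\alpha,C_0}$. Then
$e(d_1,d_2)\ge p/(2p+\kappa^2)$ for all $d_1,d_2\ge\kappa$, and
\[
e(d_1,d_2)\to\frac{p}{2p+\kappa^2}\qquad(d_1d_2\to\infty).
\]
\end{corollary}

\noindent
\textbf{Remark 1.} The map $f\mapsto\eta$ in \eqref{eq:model} does not increase
distances in the supremum norm. So the $\varepsilon$--entropy of the model in
this norm is $O(\varepsilon^{-d/p})$ for every image size. Least squares over
an $\varepsilon$--net therefore has $L_2$ error $O(n^{-2p/(2p+d)})$, which is
the optimal rate of Stone (1982) for a single subpart. By Theorem 4.2 in
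Audibert and Tsybakov (2007), empirical risk minimization over a net has excess
risk $O(n^{-(1+\alpha)/(2+\alpha+d/p)})$ on $\cP_{\alpha,C_0}$. This rate
approaches $1/n$ as $\alpha\to\infty$, while efficient classifiers do not even
reach $n^{-1/2}$ on large images.

\medskip
\noindent
\textbf{Remark 2.} The average-pooling model has no such gap in the $L_2$
error. It is linear in $f$, so one can fit pooled piecewise polynomials by
linear least squares, and Theorem 11.3 in Gy\"orfi et al.\ (2002) gives the
rate $(\log n/n)^{2p/(2p+d)}$. Furthermore, $p/(2p+\kappa^2)<1/(1+\kappa^2)$ for
$p\le1$. Hence, under (G), the $L_2$ bound of Kohler, Krzy\.zak and Walter
(2024) cannot be carried over to the max-pooling model by any efficient
estimate, for any $p$ in their range. Their bound on the excess risk does carry
over, by Theorem \ref{th2}. Its proof must avoid the usual passage through the
$L_2$ error, which would lose another factor of two in the exponent.

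\medskip
\noindent
\textbf{Remark 3.} Theorem \ref{th1} is a worst-case statement over the
distribution of $\bX$, and it does not determine the exponent for a given small
image. In Theorem \ref{th2} the degree of the polynomial $K_n$ is large, and the
inner weights move very little. Learning takes place in the outer weights,
where the mass of the useful subnetworks grows by polynomial factors. The
special form of the output layer and of the loss is used in the proof.

\section{Proofs}
\label{se4}

\subsection{Auxiliary results}
Lemmas \ref{le1}--\ref{le4} serve the lower bound, and Lemmas \ref{le5} and
\ref{le6} the upper bound. We describe circuits as randomized procedures. All
their random choices can be made in advance (one for each value of an input
bit, where necessary) and then be fixed by averaging. So (G) applies to them.

We first show that the constant $1/3$ in (G) can be replaced by any inverse
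polynomial.

\begin{lemma}
\label{le1}
Assume (G) and let $\gamma\in\N$. There are $k$ and $Q:\{0,1\}^k\to\{0,1\}$
such that, for every $c>0$ and all sufficiently large $m$, circuits of size
$m^c$ have advantage at most $m^{-\gamma}$ on samples of length $m^\gamma$. In
particular, $Q$ takes both values equally often.
\end{lemma}

\noindent
\textbf{Proof.} Take $k$ and $Q$ from (G) for the exponent $3\gamma+2$. Suppose
that for infinitely many $m$ some circuit of size $m^c$ has advantage greater
than $m^{-\gamma}$. Let it begin with a random permutation of $[m]$. Then its
acceptance probability is a function $\pi(w)$ of the number $w$ of ones in the
key for planted samples, and a number $\pi_0$ for null samples. By Hoeffding's
inequality there is, for large $m$, a $w$ with
\[
|w-m/2|\le\sqrt{\gamma m\log m}\qquad\mbox{and}\qquad
|\pi(w)-\pi_0|\ge m^{-\gamma}/2 .
\]

Now consider a sample of length $(2m)^{3\gamma+2}$ on $2m$ variables. Form a
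random set $A$ by choosing one element from each pair $\{2i-1,2i\}$. In the
planted case, let $N_1$ and $N_2$ be the numbers of pairs on which the key has
two ones and exactly one one, respectively. With probability tending to one,
$N_2\ge m/3$ and $|N_1+N_2/2-m/2|\le\sqrt{m\log m}$. The number of ones in $A$
is $N_1$ plus a binomial variable with parameters $N_2$ and $1/2$. Since
$\binom Nj2^{-N}\ge(N+1)^{-1}e^{-4(j-N/2)^2/N}$, it then equals $w$ with
probability at least $m^{-48\gamma}/(m+1)$.

Draw $m^{48\gamma+2}$ independent sets $A$. For each of them take the first
$m^{3\gamma+1}$ entries of the sample whose tuple lies in $A$. A tuple does so
with probability at least $3^{-k}$, so these entries exist except with
exponentially small probability. Split them into $m^{2\gamma+1}$ groups of
length $m^\gamma$ and run the circuit on each group. Accept if for some $A$ the
relative frequency of acceptance differs from $\pi_0$ by at least
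$m^{-\gamma}/4$. Each frequency deviates by that much from its conditional mean
with probability at most $2e^{-m/8}$. So the advantage of this test tends to
one, which contradicts (G).

The last assertion follows by looking at the first bit of the sample.
\hfill$\Box$

\medskip
From now on put $L=4k$, and let $\Omega$ be the set of words in $\{0,1\}^L$ with
exactly $2k$ ones. We call $Q$ \emph{even} if $Q(\bar x)=Q(x)$ for all $x$.

\begin{lemma}
\label{le2}
Let $Q$ be nonconstant, $\omega\in\Omega$ and $v\in\{0,1\}^L$. Then
$Q(v_I)=Q(\omega_I)$ holds for all $I\in[L]_k$ if and only if $v=\omega$, or
$v=\bar\omega$ and $Q$ is even.
\end{lemma}

\noindent
\textbf{Proof.} Sufficiency is clear. Conversely, for $y\in\{0,1\}$ choose a set
$Z_y$ of $k$ positions on which $\omega$ equals $y$ and $v$ has a constant value
$\varphi(y)$. Taking the $i$--th entry of $I$ from $Z_{x_i}$ gives
$Q(x)=Q(\varphi(x_1),\dots,\varphi(x_k))$ for all $x$. Hence $\varphi$ is not
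constant. If $\varphi(y)=1-y$, then $Q$ is even and we replace $v$ by $\bar v$.
So we may assume $\varphi(y)=y$. Suppose that $v_j\ne\omega_j$ for some $j$.
Putting $j$ at the $i$--th place of $I$ and taking the other entries from
$Z_0\cup Z_1$ shows that $Q$ does not depend on its $i$--th argument. As $i$ is
arbitrary, $Q$ is constant, a contradiction.
\hfill$\Box$

\medskip
Let $R\in\N$. A \emph{fine clause} is a tuple
\[
\zeta=(\rho_j,S_j,\omega_j)_{j\le R}\in\big([m]\times[m]_k\times\{0,1\}^k\big)^R .
\]
Its $Rk$ \emph{literals} are the triples $(\rho_j,S_{j,i},\omega_{j,i})$ with
$j\le R$ and $i\le k$. Given a key $\bt\in\{0,1\}^{m\times m}$, a literal
$(\rho,i,y)$ is \emph{false} if $\bt_{\rho,i}=y$ and \emph{true} otherwise. A
fine clause is false if all its literals are false, and true otherwise. Let
$\sU$ be the uniform distribution on fine clauses. Let $\sF_{\bt}$ be $\sU$
conditioned on the clause being false, an event of probability $2^{-Rk}$. Let
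$\sT_{\bt}$ be $\sU$ conditioned on
\begin{equation}
\label{eq:T}
\bigoplus_{j=1}^RQ(\omega_j)\ne\bigoplus_{j=1}^RQ(\bt_{\rho_j,S_j}).
\end{equation}
A clause from $\sT_{\bt}$ is always true. Nevertheless it looks uniformly
distributed, even after a few false clauses have been revealed.

\begin{lemma}
\label{le3}
Let $\gamma$, $k$ and $Q$ be as in Lemma \ref{le1}, let $R,j_1\in\N$ be fixed
and let $Rn\le m^\gamma$. Draw $\bt$ uniformly. Given $\bt$, draw independently
$j_1$ clauses from $\sF_{\bt}$ and $n$ further clauses, either all from
$\sT_{\bt}$ or all from $\sU$. For every $c>0$ and large $m$, circuits of size
$m^c$ distinguish the two cases with advantage at most
\[
m^{1-\gamma}+n\cdot(Rj_1/m)^R .
\]
\end{lemma}

\noindent
\textbf{Proof.} Since $Q$ is balanced, the indices $(\rho_j,S_j)$ are uniformly
distributed and independent of $\bt$ under all three distributions. Condition
on the indices of the clauses from $\sF_{\bt}$, and call the at most $Rj_1$ rows
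of $\bt$ which occur there exposed. Any other row enters only through at most
$Rn$ bits $Q(\bt_{\rho,S})$ on the right-hand side of \eqref{eq:T}, with
independent uniform tuples $S$. Replace these by independent fair bits, one row
after the other. By Lemma \ref{le1} this changes the acceptance probability by
at most $m\cdot m^{-\gamma}$.

Outside an event of probability at most $n(Rj_1/m)^R$, which depends only on
the indices, each of the $n$ clauses uses a row which is not exposed. Then the
right-hand sides of \eqref{eq:T} have become independent fair bits. As $Q$ is
balanced, all words $\omega_j$ in these clauses are then independent and
uniformly distributed, as they are under $\sU$.
\hfill$\Box$

\medskip
Our data will contain far more than a few false clauses for each key. The next
lemma reduces their number to a constant.

\begin{lemma}
\label{le4}
Let $\mu_0,\mu_1$ be probability measures on a finite set with
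$\mu_1\le\Gamma\mu_0$. Let $\nu,j_0\in\N$ and $\theta\in[0,1]$ satisfy
$\nu\theta^2\Gamma\le\chi\le1/2$. Then
\[
\Big\|\big((1-\theta)\mu_0+\theta\mu_1\big)^{\otimes\nu}
-\sum_{H\subseteq[\nu],\,|H|\le j_0}w_H\cdot
\mu_1^{\otimes H}\otimes\mu_0^{\otimes[\nu]\setminus H}\Big\|_1\le\chi^{j_0/2}
\]
for real numbers $w_H$ which do not depend on $\mu_0,\mu_1$ and satisfy
$\sum_H|w_H|\le(2\nu+1)^{j_0}$.
\end{lemma}

\noindent
\textbf{Proof.} Under $\mu_0$ the function $\varphi=d\mu_1/d\mu_0-1$ has mean
zero and variance at most $\Gamma$. The density of the product measure with
respect to $\mu_0^{\otimes\nu}$ is
$\sum_{H\subseteq[\nu]}\theta^{|H|}\prod_{i\in H}\varphi(x_i)$, and its summands
are orthogonal. The part with $|H|>j_0$ therefore has squared $L_2$ norm at most
$\sum_{j>j_0}\chi^j\le\chi^{j_0}$, and so $L_1$ norm at most $\chi^{j_0/2}$. In
the remaining terms multiply out $(\mu_1-\mu_0)^{\otimes H}$. This gives at most
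$\sum_{j\le j_0}\binom\nu j2^j\le(2\nu+1)^{j_0}$ product measures, with
coefficients $\pm\theta^j$.
\hfill$\Box$

\medskip
We turn to the upper bound. The parameters are those of Theorem \ref{th2}, and
we abbreviate $J=J_n$ and $K=K_n$.

\begin{lemma}
\label{le5}
Let $f$ be $(p,C)$--smooth with $f([0,1]^d)\subseteq[0,1]$. For
$n\ge n_0(p,C,\kappa)$ there are $N\le c_2J^{d/p}$ vectors $\vartheta_i^*$ with
$\|\vartheta_i^*\|_\infty\le n^\tau-1$ such that for all $\bz\in[0,1]^d$
\[
Jf(\bz)-\log n-c_3\le\max_{i\le N}g_{\vartheta_i^*}(\bz)\le Jf(\bz)-\log n+\frac14 .
\]
\end{lemma}

\noindent
\textbf{Proof.} Put $h=J^{-1/p}$ and choose $N\le c_2h^{-d}$ points
$\bz_i\in[0,1]^d$ such that each point of the cube is within distance $h$ of one
of them. The Taylor polynomial $T_i$ of $f$ of degree $q$ at $\bz_i$ satisfies
\[
|f(\bz)-T_i(\bz)|\le c_4\|\bz-\bz_i\|^p
\le c_4\big(h^p+h^{p-r}\|\bz-\bz_i\|^r\big).
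\]
Since $r$ is even, $\Pi_i=T_i-c_4(h^p+h^{p-r}\|\cdot-\bz_i\|^r)$ is a polynomial
of degree at most $r$. On the cube we have $f-3c_4/J\le\max_i\Pi_i\le f$. The
polynomials $T_i$ are bounded on the cube by a constant, so the coefficients of
$J\Pi_i-\log n$ are $O(J^{r/p})=o(n^2)$.

It remains to approximate these polynomials by networks, which is done by
finite differences (cf.\ Pinkus (1999)). The polynomials of degree at most $r$
have a basis consisting of $\binom{d+r}r$ powers $l^r$ of affine functions $l$.
Fix such a basis and a point $t_0$ with $\sigma^{(r)}(t_0)\ne0$. Uniformly on
the cube,
\[
l(\bz)^r=\frac{n^{2r}}{\sigma^{(r)}(t_0)}\sum_{j=0}^r(-1)^{r-j}\binom rj
\sigma\big(t_0+jn^{-2}l(\bz)\big)+O(n^{-2}).
\]
So $J\Pi_i-\log n$ is approximated with error $o(1)$ by a network
$g_{\vartheta_i^*}$ with $k_1$ channels and weights of size $o(n^{2r+2})$.
\hfill$\Box$

\begin{lemma}
\label{le6}
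Let $n\ge3$, $J^2\le n$, $\Delta\ge1$ and $b(\bx)=J\eta(\bx)+1/2$. Fix the
initial weights and a set $\cK\subseteq[K]$. Assume that, whatever the data,
\begin{equation}
\label{eq:good}
b(\bx)-\Delta\le\max_{k\in\cK}h_{\vartheta_k^{(t)}}(\bx)\le b(\bx)-\log n
\end{equation}
for all $\bx$ and all $t<n$. Then, with an absolute constant $c_5$,
\[
\EXP\int|\hat\eta_n-\eta|\,d\PROB_{\bX}
\le c_5\cdot\frac{\log n}J\cdot
\Big(\Delta^2+\frac{|\cK|J^2}n\log\big(K(n+1)\big)\Big)+2(n+1)e^{-J}.
\]
\end{lemma}

\noindent
\textbf{Proof.} Consider step $t$, and evaluate all functions at $\bw^{(t)}$ and
$\bX_{t+1}$. Write $\EXP_t$ for the expectation with respect to $Y_{t+1}$ given
$\bX_{t+1}$ and the past. Set
\[
u_k=Kv_k^2,\qquad M=\sum_{k=1}^Ku_k,\qquad
\sigma_{kj}=\sigma(h_{\vartheta_k}-j),\qquad q_j=W_je^{-W_j},
\]
so that $W_j=\sum_ku_k\sigma_{kj}$. Initially $u_k=1/K$ and $M=1$. With
$\lambda=1/80$, the gradient step replaces $u_k$ by
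\begin{equation}
\label{eq:update}
u_k'=u_k(1-\lambda G_k)^2,\qquad
G_k=\frac1J\sum_{j=1}^{2J}\Big(\frac{j-1/2}J-Y_{t+1}\Big)e^{-W_j}\sigma_{kj}.
\end{equation}
Let $M'=\sum_ku_k'$ and $A_k=\sum_je^{-W_j}\sigma_{kj}$. Then
\begin{equation}
\label{eq:G}
|G_k|\le\frac{2A_k}J\le4,\qquad
J^2\,\EXP_tG_k=\sum_j(j-b)e^{-W_j}\sigma_{kj}.
\end{equation}
We will control the three sums
\[
V_1=\sum_j(b-j)_+e^{-W_j},\qquad V_2=\sum_j(b-j)_+q_j,\qquad
V_3=\sum_j(j-b)_+q_j .
\]
By $\bar V_i$ we denote the expectation of $V_i$, averaged over
$t=0,\dots,n-1$. Numbers $x_1,x_2,\ldots\in[0,1]$ satisfy
\begin{equation}
\label{eq:elem}
\Big(\sum_ix_i\Big)^2\le2\sum_ix_i\sum_{i'\le i}x_{i'}\le2\sum_ii\cdot x_i .
\end{equation}
We apply this on either side of $b$, leaving out the index nearest to $b$, and
get
\begin{equation}
\label{eq:H}
H:=\sum_{j\le b}e^{-W_j}\le1+\sqrt{2V_1},\qquad
\sum_jq_j\le2+\sqrt{2V_2}+\sqrt{2V_3}.
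\end{equation}

In the \emph{first step} we bound the growth of $M$. From
$\sum_ku_k\sigma_{kj}\sigma_{kj'}\le W_j$ and \eqref{eq:H} we obtain
\begin{align*}
\sum_ku_kA_k^2
&\le2\sum_jq_j\sum_{j'\le j}e^{-W_{j'}}
\le2\sum_jq_j\big(H+1+(j-b)_+\big)\\
&\le(H+1)^2+\Big(\sum_jq_j\Big)^2+2V_3\le20\,(1+V_1+V_2+V_3).
\end{align*}
Hence \eqref{eq:update} and \eqref{eq:G} yield
\begin{equation}
\label{eq:mass}
J^2\,\EXP_t(M'-M)\le2\lambda(V_2-V_3)+4\lambda^2\sum_ku_kA_k^2
\le\lambda\,(1+V_1+3V_2-V_3).
\end{equation}
As $V_1,V_2\le J^2$, it follows that $\EXP M\le n+1$ at all times $t\le n$.
Summing \eqref{eq:mass} over $t$ and using $M\ge0$ and $J^2\le n$ gives
\begin{equation}
\label{eq:V3}
\bar V_3\le81+\bar V_1+3\bar V_2 .
\end{equation}
Moreover $We^{-W}\le(e^{-W}+1/n)\log n$ for all $W\ge0$, so that
\begin{equation}
\label{eq:V2}
\bar V_2\le(\bar V_1+1)\log n .
\end{equation}

In the \emph{second step} we show that the weights with index in $\cK$ grow
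whenever $V_1$ is large. For $k\in\cK$ put
$V_{1,k}=\sum_j(b-j)_+e^{-W_j}\sigma_{kj}$. By \eqref{eq:good} we have
$\sigma_{kj}\le e^{b-j}/n$, and thus
\[
\sum_j(j-b)_+\sigma_{kj}\le\frac3n,\qquad\sum_{j>b-1}\sigma_{kj}\le\frac5n .
\]
Applying \eqref{eq:elem} to the indices $j\le b-1$ shows
$A_k^2\le4V_{1,k}+50/n^2$. Since $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, we
conclude
\[
J^2\,\EXP_t\log\frac{u_k'}{u_k}
\ge2\lambda\Big(V_{1,k}-\frac3n\Big)-8\lambda^2A_k^2
\ge\lambda\Big(V_{1,k}-\frac{11}n\Big).
\]
By \eqref{eq:good}, some $k\in\cK$ satisfies $\sigma_{kj}\ge1/2$ for all
$j\le b-\Delta$. The remaining indices contribute at most $2\Delta^2$ to $V_1$.
Hence $\sum_{k\in\cK}V_{1,k}\ge V_1/2-\Delta^2$. On the other hand, Jensen's
inequality gives $\EXP\log(u_k^{(n)}/u_k^{(0)})\le\log(K(n+1))$. Summation over
$t$ and $k\in\cK$ leads to
\begin{equation}
\label{eq:V1}
\bar V_1\le2\Delta^2+\frac{22|\cK|}n+\frac{160|\cK|J^2}n\log\big(K(n+1)\big).
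\end{equation}

In the \emph{third step} we bound the error. Let $p_j=1-e^{-W_j}$. Because the
outer weights are shared between the thresholds, $W_{j+1}\le W_j\le eW_{j+1}$,
and therefore
\[
p_j-p_{j+1}\le(W_j-W_{j+1})e^{-W_{j+1}}\le2q_{j+1}.
\]
The truncation at $J$ gives $p_{2J}\le W_{2J}\le Me^{-J}$. Consequently
\[
\sum_{j>b}p_j\le\sum_{j>b}\Big(p_{2J}+2\sum_{j'>j}q_{j'}\Big)\le2JMe^{-J}+2V_3 .
\]
Now $Jf_{\bw}=\lfloor b\rfloor-H+\sum_{j>b}p_j$ and
$|\lfloor b\rfloor-J\eta|\le1/2$. By \eqref{eq:H},
\[
J\cdot|f_{\bw}-\eta|\le3+V_1+2V_3+2JMe^{-J}.
\]
Take expectations, note that $\bX_{t+1}$ is independent of $\bw^{(t)}$, average
over $t$, and insert \eqref{eq:V3}, \eqref{eq:V2} and \eqref{eq:V1}.
\hfill$\Box$

\subsection{Proof of Theorem \ref{th1}}
We fix constants in the following order. Choose $\delta>0$ with
$(3\alpha+8)p\delta/d<\epsilon$, then an integer $j_0\ge2d/(p\delta)$, and then
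an integer $R$ with $\delta(R-3)\ge j_0+3$. Take $k$ and $Q$ from Lemma
\ref{le1} with $\gamma=R$, and put
\[
L=4k,\qquad\phi=L^{-k}2^{-RkL},\qquad N_0=4d\cdot LRk .
\]
An image with $d_1d_2\ge N_0$ contains $LRk$ disjoint $\kappa\times\kappa$
blocks. The quantities which depend on $n$ are
\[
m=\lceil n^\delta\rceil,\qquad B=\big\lceil n^{d/(2p+d)}\big\rceil,\qquad
a=m^{-3p/d},\qquad\theta=(Bm^2)^{-p/d}.
\]
They satisfy
\begin{equation}
\label{eq:invisible}
\frac nB\cdot\theta^2\le m^{-4p/d}.
\end{equation}
We assume throughout that $n$ is large. In particular $Rn\le m^R$, $a\le1/4$ and
$\theta\le\phi/4$. A size polynomial in $n$ is also polynomial in $m$.

\medskip
In the \emph{first step of the proof} we define a distribution on a finite set.
A \emph{coarse clause} is a pair $\xi=(S,\omega)\in[m]_L\times\Omega$. Given a
key $\bs\in\{0,1\}^m$, we call $\xi$ \emph{false} if
$Q((\bs_S)_I)=Q(\omega_I)$ for all $I\in[L]_k$, and \emph{true} otherwise. The
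elements of $[L]\times[m]^2\times\{0,1\}^2$ are called \emph{cells}. The clause
$\xi$ has the $L$ distinct cells
\[
e_i(\xi)=(i,S_1,S_i,\omega_1,\omega_i)\qquad(i\in[L]).
\]
A cell $(i,j,j',y,y')$ is \emph{low} if $(\bs_j,\bs_{j'})=(y,y')$, or if $Q$ is
even and $(\bs_j,\bs_{j'})=(1-y,1-y')$. Otherwise it is \emph{high}. By Lemma
\ref{le2},
\begin{equation}
\label{eq:cells}
\xi\mbox{ is false}\quad\Longleftrightarrow\quad
\mbox{all cells of $\xi$ are low}.
\end{equation}
Let $\sU_0$ be the uniform distribution on coarse clauses. By Lemma \ref{le2}
it gives mass at least $1-2/|\Omega|\ge1/2$ to the true clauses. Define
$\sD_{\bs}$ by drawing $S\in[m]_L$ and $I\in[L]_k$ uniformly, and then $\omega$
uniformly among the words in $\Omega$ with $Q(\omega_I)\ne Q((\bs_S)_I)$. This
distribution vanishes on false clauses, and for true clauses
\[
\pi(\xi):=L^{-k}\cdot\sU_0(\xi)/\sD_{\bs}(\xi)\in(0,1].
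\]

Besides $\bs$ we fix a key $\bt(\beta,e)\in\{0,1\}^{m\times m}$ for every
\emph{bucket} $\beta\in[B]$ and every cell $e$. An observation consists of a
bucket $\beta$, a coarse clause $\xi$, fine clauses
$\zeta=(\zeta_1,\dots,\zeta_L)$ and a label $Y$. The key used for $\zeta_i$ is
always $\bt_i=\bt(\beta,e_i(\xi))$, and we call $i$ low or high according to
$e_i(\xi)$. The bucket is uniformly distributed. The rest is generated in one of
two ways.
\begin{description}
\item[Type I] (probability $1-\theta$). Draw $\xi$ from $\sD_{\bs}$. Draw
$\zeta_i$ from $\sU$ for all low $i$, and toss a coin with success probability
$\pi(\xi)$. If the coin succeeds and all these $\zeta_i$ are false, draw
$\zeta_i$ from $\sU$ for all high $i$. Otherwise draw $\zeta_i$ from
$\sT_{\bt_i}$ for all high $i$. Let $Y=1$ with probability $1/2+a$.
\item[Type II] (probability $\theta$). Draw $\xi$ from $\sU_0$, and $\zeta_i$
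from $\sF_{\bt_i}$ for all $i$. Let $Y=1$ with probability $1/2-a$.
\end{description}
All draws are independent, and the type is not observed.

Call $(\beta,\xi,\zeta)$ \emph{silent} if all $\zeta_i$ are false. Type II
triples are silent. A type I triple has a high index by \eqref{eq:cells}, so it
is either silent or has a true $\zeta_i$ with high $i$. Given $\beta$, a silent
triple with true $\xi$ has under type I the probability
\begin{equation}
\label{eq:silent}
\sD_{\bs}(\xi)\,\pi(\xi)\prod_{i=1}^L\sU(\zeta_i)
=\phi\cdot\sU_0(\xi)\prod_{i=1}^L\sF_{\bt_i}(\zeta_i),
\end{equation}
which is $\phi$ times its probability under type II. By Bayes' formula, every
triple of positive probability therefore satisfies
\begin{equation}
\label{eq:posterior}
\PROB\{Y=1|\beta,\xi,\zeta\}=
\begin{cases}
1/2-a&\mbox{if no $i$ is high},\\
1/2+a&\mbox{if $\zeta_i$ is true for some high $i$},\\
1/2+a-a'&\mbox{otherwise},
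\end{cases}
\end{equation}
where
\[
a'=\frac{2a\theta}{\theta+(1-\theta)\phi}\le\frac{2a\theta}\phi\le\frac a2 .
\]

\medskip
In the \emph{second step of the proof} we embed this distribution into
$\cP_{\alpha,C_0}$. Divide the cube $[3/4,1]\times[0,1/4]^{d-1}$ into at least
$4Lm^2$ dyadic cubes of equal side $h_0\ge c_6m^{-2/d}$. Assign to each cell $e$
its own cube, with center $\bz_e$. Divide the concentric cube of side $h_0/2$
into at least $2Bm^2$ equal cubes of dyadic side
$h_1\ge c_7m^{-2/d}(Bm^2)^{-1/d}$. Assign to each pair of a bucket $\beta$ and a
literal $\ell$ its own small cube, with center $\bz_{e,\beta,\ell}$.

The image of $(\beta,\xi,\zeta)$ has $LRk$ disjoint blocks at fixed positions.
They contain the vectors $\bz_{e_i(\xi),\beta,\ell}$, where $i\in[L]$ and $\ell$
runs through the literals of $\zeta_i$. All other pixels are zero. The pixels
have $O(\log n)$ binary digits, and the image is computed from the triple
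without any key.

Fix an infinitely differentiable $\psi:\R^d\to[0,1]$ with support in
$(-1/2,1/2)^d$ which equals one on $[-1/4,1/4]^d$. A sum of translates of
$h^p\psi(\cdot/h)$ with disjoint supports is $(p,c_8)$--smooth, with $c_8$
depending only on $p$ and $d$. Indeed, its derivatives of order $q$ are
$O(h^s)$ and have Lipschitz constant $O(h^{s-1})$. Put
$a_0=\min\{1/4,C/(2c_8)\}$ and
\[
f(\bz)=\frac12-a-a_0\psi(\bz)
+\sum_{e\ \mathrm{high}}\Bigg(2a\,\psi\Big(\frac{\bz-\bz_e}{h_0}\Big)
-a'\sum_{\substack{\beta,\ell:\ \ell\ \mathrm{false}\\
\mathrm{for}\ \bt(\beta,e)}}
\psi\Big(\frac{\bz-\bz_{e,\beta,\ell}}{h_1}\Big)\Bigg).
\]
Both $a/h_0^p$ and $a'/h_1^p$ are $O(m^{-p/d})$. Hence $f$ is $(p,C)$--smooth,
and its values lie in $[0,1]$.

The value $f(\bz_{e,\beta,\ell})$ is $1/2-a$ for low $e$. For high $e$ it is
$1/2+a$ if $\ell$ is true and $1/2+a-a'$ if $\ell$ is false. A subpart which is
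not one of the blocks has first component at most $1/4$, and there
$f\le1/2-a$. So the maximum of $f$ over all subparts equals
\eqref{eq:posterior}.

Finally we \emph{dilute} the distribution. With probability $1-a^\alpha$ we
replace the observation by the zero image, with a label of mean
$f(0)=1/2-a-a_0$. The resulting distribution belongs to $\cP$, and
\[
\PROB\{|\eta(\bX)-1/2|\le t\}\le a^\alpha1_{\{t\ge a/2\}}+1_{\{t\ge a_0\}}
\le C_0t^\alpha\qquad\mbox{for }C_0=2^\alpha+a_0^{-\alpha}.
\]

\medskip
In the \emph{third step of the proof} we reduce the assertion to a prediction
problem. Choose all keys independently and uniformly. Draw $n$ observations and
one further \emph{test triple} $(\beta_0,\xi_0,\zeta_0)$ of type II. Dilute the
$n$ observations, compute $f_n$ from them, and evaluate it at the image of the
test triple. Let $\err$ be the probability that the result differs from
$1_{\{\xi_0\ \mathrm{true}\}}$.

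By \eqref{eq:posterior} this indicator is the Bayes decision, and
$|\eta-1/2|\ge a/2$ at the test image. Moreover $\PROB_{\bX}$ is at least
$a^\alpha\theta$ times the distribution of the test image. Averaging
\eqref{eq:excess} over the keys gives the first of the inequalities
\begin{equation}
\label{eq:reduce}
\sup_{\cP_{\alpha,C_0}}\cE(f_n)\ge a^{1+\alpha}\theta\cdot\err,\qquad
\sup_{\cP_{\alpha,C_0}}\cL(\eta_n)\ge\frac14a^{2+\alpha}\theta\cdot\err .
\end{equation}
The second follows in the same way, with $\err$ defined for the efficient
classifier $f_n=1_{\{\eta_n\ge1/2\}}$. We have
$a^{2+\alpha}\theta=m^{-(3\alpha+8)p/d}B^{-p/d}$. By the choice of $\delta$ it
therefore suffices to show that $\err$ stays bounded away from zero.

To do so we compare the \emph{real} rule of the first step with an \emph{ideal}
rule. In the latter every draw from some $\sT_{\bt_i}$ is replaced by a draw
from $\sU$. Thus all fine clauses of type I observations are uniform, and type
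II is unchanged. For $0\le\beta\le B$, let $\err_\beta$ be the error probability
if the observations in the buckets $1,\dots,\beta$ follow the real rule and all
others follow the ideal rule. Then $\err=\err_B$.

\medskip
In the \emph{fourth step of the proof} we show
\begin{equation}
\label{eq:ideal}
\err_0\ge2^{-L-1}-m^{-R}.
\end{equation}
Let $(\tilde S_i,y_i)_{i=0,\dots,n}$ be a planted sample with unknown key $\bs$,
or a null sample. We draw the keys $\bt(\beta,e)$ ourselves and simulate the
ideal experiment. Type II observations do not involve $\bs$. If observation $i$
is of type I, then $\bs$ is needed only for its coarse clause. We draw $I$, set
$S_I=\tilde S_i$, fill the rest of $S$ at random with further distinct indices,
and draw $\omega\in\Omega$ uniformly subject to $Q(\omega_I)\ne y_i$. For the
test clause $\xi_0=(S,\omega)$ we set $S_{I_0}=\tilde S_0$ with
$I_0=(1,\dots,k)$, fill $S$ in the same way, and draw $\omega\in\Omega$
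uniformly. For a planted sample this reproduces the ideal experiment exactly.

If the classifier returns $0$, we accept if and only if $Q(\omega_{I_0})=y_0$.
If it returns $1$, we accept with probability $1/2$. For a null sample $y_0$ is
independent of everything else, so we accept with probability $1/2$. For a
planted sample a false $\xi_0$ satisfies $Q(\omega_{I_0})=y_0$. A classifier
without errors would thus lead to the acceptance probability
\[
\frac12+\frac12\PROB\{\xi_0\mbox{ false}\}
\ge\frac12+\frac12\PROB\{\bs_S=\omega\}=\frac12+2^{-L-1}.
\]
Errors lower this by at most $\err_0$. Lemma \ref{le1} now implies
\eqref{eq:ideal}.

\medskip
In the \emph{fifth step of the proof} we show
\begin{equation}
\label{eq:hybrid}
|\err_B-\err_0|\to0\qquad(n\to\infty).
\end{equation}
By Chernoff's bound, each bucket receives at most $2n/B$ observations, except
with probability $Be^{-n/(3B)}\to0$. We condition on $\bs$ and on an assignment
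of the $n$ observations to buckets with this property. Fix a bucket $\beta$, and
let $\nu\le2n/B$ be the number of its observations. The experiments for
$\err_\beta$ and $\err_{\beta-1}$ differ only in these observations.

Call an observation \emph{exceptional} if it is of type II and its coarse clause
is true. This has a probability $\theta'\le\theta$ which depends on the keys
only through $\bs$. Given all keys, an observation in bucket $\beta$ has the
distribution
\[
(1-\theta')\mu_0+\theta'\mu_1 ,
\]
where $\mu_1$ and $\mu_0$ are the conditional distributions of exceptional and
of non-exceptional observations. Here $\mu_1$ is the same for both rules, while
$\mu_0$ has a real and an ideal version. For both versions we have
\[
\mu_1\le\frac{12}\phi\cdot\mu_0 .
\]
Indeed, $\mu_1$ is carried by silent triples with true $\xi$, and it is at most
twice the type II distribution. By \eqref{eq:silent}, the type I probability of
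such a triple is at least $\phi$ times its type II probability, under either
rule. The label probabilities of the two types differ by a factor of at most
$3$. Finally, type I has weight at least $1/2$ in $\mu_0$.

By \eqref{eq:invisible}, Lemma \ref{le4} applies to both versions with
$\chi=m^{-2p/d}$, and $\chi^{j_0/2}\le n^{-2}$. Its coefficients $w_H$ are the
same for both versions and do not depend on the keys $\bt(\cdot,\cdot)$.
Averaging over these keys, we obtain
\begin{equation}
\label{eq:expand}
|\err_\beta-\err_{\beta-1}|\le\frac2{n^2}+(2n+1)^{j_0}\cdot
\max_{|H|\le j_0}\big|\err_H^{\mathrm{real}}-\err_H^{\mathrm{ideal}}\big| .
\end{equation}
Here $\err_H^{\mathrm{real}}$ and $\err_H^{\mathrm{ideal}}$ are the error
probabilities if the observations of bucket $\beta$ with index in $H$ are drawn
from $\mu_1$, and the others from the respective version of $\mu_0$.

Consider how a key $\bt(\beta,e)$ with \emph{high} $e$ enters these two
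experiments.
\begin{itemize}
\item Observations in other buckets do not use it.
\item Non-exceptional type II observations do not use it either, because by
\eqref{eq:cells} all their cells are low.
\item The exceptional observations and the test triple need at most $j_0+1$
draws from $\sF_{\bt(\beta,e)}$ in total.
\item Type I observations test the truth of fine clauses only for low cells.
They use the key only through at most $n$ draws from $\sT_{\bt(\beta,e)}$, which
the ideal rule replaces by draws from $\sU$.
\end{itemize}
Given these draws, $\bs$ and all other keys, a circuit of polynomial size can
run the experiment and decide whether the classifier errs. We make the
replacement for one high cell after the other, and apply Lemma \ref{le3} with
$j_1=j_0+1$ each time. As there are at most $4Lm^2$ cells,
\[
\big|\err_H^{\mathrm{real}}-\err_H^{\mathrm{ideal}}\big|
\le4Lm^2\Big(m^{1-R}+n\Big(\frac{R(j_0+1)}m\Big)^R\Big)
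\le c_9\,n\,m^{3-R}\le c_9\,n^{-j_0-2}.
\]
So the right-hand side of \eqref{eq:expand} is at most $c_{10}/n^2$, uniformly
in $\beta$ and in the conditioning. Summation over the $B\le n$ buckets gives
\eqref{eq:hybrid}.

By \eqref{eq:ideal} and \eqref{eq:hybrid} we have $\err\ge2^{-L-2}$ for large
$n$. In view of \eqref{eq:reduce} the proof is complete.
\hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}
On $\{\hat f_n\ne f^*\}$ we have $|\eta-1/2|\le|\hat\eta_n-\eta|$, and always
$|\hat\eta_n-\eta|\le2$. Together with \eqref{eq:excess} this gives the first
inequality. For the second we may assume that $n$ exceeds a constant depending
on $p$, $C$ and $\kappa$, so that in particular $J^2\le n$.

In the \emph{first step of the proof} we find good subnetworks. Take
$\vartheta_1^*,\dots,\vartheta_N^*$ from Lemma \ref{le5}. For fixed $i$ and $k$,
the event $\|\vartheta_k^{(0)}-\vartheta_i^*\|_\infty\le n^{-\tau-1}$ has
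probability $n^{-(2\tau+1)D}=n/K$. Hence, outside an event of probability at
most $Ne^{-n}$, there is such an index $k(i)$ for every $i$. The excluded event
contributes at most $2Ne^{-n}$ to the error. We fix initial weights outside of
it and put $\cK=\{k(1),\dots,k(N)\}$.

In the \emph{second step of the proof} we show that these subnetworks remain
good. On $[0,1]^d$ each partial derivative of $g_\vartheta$ with respect to a
weight is at most $\max\{1,\|\vartheta\|_\infty\}$ in absolute value. Since
$\sigma'\le\sigma$, we have
\[
Kv_k^2\,\sigma'(h_{\vartheta_k}-j)\,e^{-W_j}\le W_je^{-W_j}\le1/e,
\]
however large the outer weights are. Therefore
$\|\nabla_{\vartheta_k}F\|_\infty\le2\max\{1,\|\vartheta_k\|_\infty\}$. By
induction on $t\le n$ we get $\|\vartheta_k^{(t)}\|_\infty\le2n^\tau$ and
\[
\|\vartheta_k^{(t)}-\vartheta_k^{(0)}\|_\infty
\le4t\lambda_nn^\tau\le n^{-\tau-1}.
\]
It follows that $|g_{\vartheta_{k(i)}^{(t)}}-g_{\vartheta_i^*}|\le4D/n\le1/8$ on
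$[0,1]^d$. Now take the maximum over $\bz\in\cZ(\bx)$ in Lemma \ref{le5}, and
interchange it with the maximum over $i$. This shows \eqref{eq:good} with
$\Delta=\log n+c_3+1$. The truncation is inactive for $k\in\cK$, because
$b(\bx)-\log n\le J$.

In the \emph{third step of the proof} we apply Lemma \ref{le6}. We have
$|\cK|J^2\le c_2J^{2+d/p}\le c_{11}n$ and $\log(K(n+1))\le c_{12}\log n$. So the
expected $L_1$ error is at most
\[
c_{13}\cdot\frac{(\log n)^3}J+2(n+1)e^{-J}+2Ne^{-n}
\le c_{14}\cdot(\log n)^3\cdot n^{-\frac p{2p+d}}.
\]

In the \emph{fourth step of the proof} we consider finite precision. Round the
pixels and the inner weights to multiples of $n^{-c_{15}}$, with $c_{15}$ large.
This changes the functions $h_{\vartheta_k^{(t)}}$ with $k\in\cK$ by $o(1)$ in
comparison with the bounds of the second step, so \eqref{eq:good} is preserved.
In each step the outer weights change by a bounded factor, and the number $u_k'$
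in \eqref{eq:update} can be computed in polynomial time with relative error at
most $n^{-3}$. Such errors add $O(n^{-3}M)$ to $M'-M$ and $O(n^{-3})$ to
$\log(u_k'/u_k)$. Since $J^2\le n$ and still $\EXP M=O(n)$, this affects only
the constants in Lemma \ref{le6}. The output is computed up to an error of
$1/n$. There are at most $n$ steps, each with $O(K(d_1d_2+J))$ operations on
numbers of polynomial length. So the estimate is efficient.
\hfill$\Box$

\end{document}
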